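# Neurons at Threshold Determine the Onset of Bursting in a Mean-Field Model of a Heterogeneous Adapting Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Hopf bifurcation theorem for mean-field system III of Nicola and Campbell, an infinite dimensional, non-smooth model of a heterogeneous network of Izhikevich neurons. We assume excitatory coupling, purely spike-triggered adaptation, and heterogeneity in the applied current only, with a continuous density that is positive at the firing threshold. The neurons near threshold contribute a quadratic term to the amplitude equation, which we compute. Unless it vanishes, a unique small periodic orbit bifurcates. Its amplitude and the proportion of bursting neurons are asymptotically proportional to the linear growth rate, rather than to its square root. The density at threshold cancels from the law for this proportion. Whether the bifurcation is sub- or supercritical is decided by the linearization, together with one universal function of the frequency. It is always supercritical when the period is at least $2\pi$ adaptation time constants, and both types occur for Gaussian distributions.

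## 1 Introduction

A network of excitatory neurons with spike frequency adaptation can burst even when none of its neurons bursts in isolation. To study how heterogeneity affects this, Nicola and Campbell [1] derived three mean-field systems. The first two, MFI and MFII, are planar. The third, MFIII, keeps a separate adaptation variable for each value of the heterogeneous parameter, and was the most accurate for broad distributions.

Using numerical continuation of MFII and network simulations, they found that heterogeneity can change the Hopf bifurcation to bursting from subcritical to supercritical. They used MFIII to compute the proportion $p_{burst}$ of bursting neurons on a parameter mesh, but did not analyze its bifurcation directly.

We ask the following question. *When the steady state of MFIII loses stability, how many neurons burst, and do these first bursting neurons affect the bifurcation?*

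With a Gaussian distribution some neurons lie arbitrarily close to threshold. An oscillation of amplitude $A$ therefore makes a proportion of order $A$ burst. Each of these neurons departs from its linear response by order $A$, so together they have an effect of order $A^2$. We show that this effect is resonant, because adaptation remembers the previous burst. It therefore dominates the cubic terms that govern a classical Hopf bifurcation. MFII cannot show this effect: with a Gaussian density its firing rate is a smooth convolution.

Later mean-field studies of adaptation also work with finite dimensional systems. The non-smooth bifurcations of the homogeneous model are analyzed in [2]. Chen and Campbell [3] obtain smooth equations that retain only the mean adaptation. Pietras, Clusella and Montbrió [4] keep adaptation neuron-specific, but use a linear adaptation law with no threshold, and their equations are again smooth.

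Linear growth of a Hopf cycle is known in other settings. The closest theorems are those of Simpson and Meiss [5], for a planar equilibrium meeting a switching manifold, and of Steinherr Zazo and Rademacher [6], for ordinary differential equations with piecewise smooth quadratic terms. Neither applies to MFIII, where a continuum of switching manifolds accumulates at the equilibrium and the vector field has an unbounded derivative at each one. Related scalings occur for phase oscillators [7, 8], and Hopf bifurcation with distributed hysteresis is studied in [9].

Our proof uses three known ideas: the linearization of the firing rate curve by adaptation [10], the Skorokhod reflection map [11], and invariant manifolds for Volterra equations [12]. We prove the versions that we need.

The plan of the article is as follows. Section 2 introduces the model, its linearization and the response of the neurons near threshold. Section 3 states and proves the bifurcation theorem and applies it to slow rhythms and narrow distributions. Section 4 discusses its scope. The supporting estimates are in the appendices.

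## 2 Materials and Methods

### 2.1 Mean-Field System III

An Izhikevich neuron with net current $x$ and synaptic variable $s$ satisfies $\dot v=G$, where

$$G=(v-v^*(s))^2+x-I^*(s),\qquad v^*(s)=\frac{\alpha+gs}{2},\qquad I^*(s)=v^*(s)^2-ge_rs .$$

Its firing rate is

$$R(x,s)=\left[\int_{v_{reset}}^{v_{peak}}\frac{dv}{G}\right]^{-1}\ \text{ if }x>I^*(s),\qquad R(x,s)=0\ \text{ otherwise.}$$

We set the subthreshold adaptation parameter $b$ to zero, as in the numerical studies of [1]. Let $w(I,t)$ be the adaptation of the neurons with applied current $I$. With time measured in units of $\tau_w$, MFIII is

$$w'=-w+q,\qquad \tau s'=-s+J\int q\,\rho(I)\,dI,\qquad q=Q(I-w,s).\tag{1}$$

Here $Q=\tau_ww_{jump}R$, $\tau=\tau_s/\tau_w$ and $J=\tau_ss_{jump}/(\tau_ww_{jump})$. The conductance, time constants and jumps are positive. The probability density $\rho$ is bounded and continuous, with finite first moment.

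The distance between two states is $\sup_I|w-\tilde w|+|s-\tilde s|$. The function $Q$ is not Lipschitz, so we prove our stability statements for every solution and do not use uniqueness.

All constants may depend continuously on a bifurcation parameter $\nu$, and so may $\rho$, in the supremum norm. Let $(w_0,s_0)$ be an equilibrium, with $s_0$ continuous in $\nu$. At $\nu=\nu_0$ we assume:

- **(H1)** $v_{reset}<v^*(s_0)<\min(e_r,v_{peak})$ and $2e_r\ge v_{reset}+v_{peak}$.
- **(H2)** $\rho_*:=\rho(I^*(s_0))>0$.

Condition (H1) makes the coupling excitatory. For the CA3 parameters of [1] with $e_r=1$, it reduces to $gs_0<1.3785$. Condition (H2) holds for every Gaussian and every mixture of Gaussians.

Let $\Psi(\cdot,s)$ be the inverse of $Q(\cdot,s)$ on $x\ge I^*(s)$. Appendix A shows that, for $q\ge0$ and $s$ near $s_0$, it is smooth with bounded first and second derivatives, and

$$\Psi(0,s)=I^*(s),\qquad \Psi_q\asymp\min(q,1).\tag{2}$$

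Throughout, $C$ and all implied constants are uniform for $\nu$ near $\nu_0$.

We label neurons by $y=I-I^*(s_0)$. For $y\le0$ we have $w_0=0$. For $y>0$ we have $w_0+\Psi(w_0,s_0)=I$, so $w_0\asymp y$. In that case put

$$\eta=\Psi_q(w_0,s_0)\asymp\min(y,1),\qquad \beta=-\Psi_s(w_0,s_0).$$

Under (H1), $\beta>0$ (Appendix A). Its limit as $y\downarrow0$ is $\beta_*=g(e_r-v^*(s_0))>0$.

### 2.2 The Characteristic Equation

Write $s=s_0+\xi$. The linear response $\ell=L_I[\xi]$ of the adaptation is zero for $y\le0$. For $y>0$ it is the bounded solution of

$$\eta(\ell'+\ell)=\beta\xi-\ell .\tag{3}$$

Substituting into (1) gives the characteristic function

$$\Delta(\zeta)=\frac{1+\tau\zeta}{J(1+\zeta)}-\int_{y>0}\frac{\beta\,\rho\,dI}{1+\eta(1+\zeta)},\qquad \operatorname{Re}\zeta>-1 .$$

We call $\nu_0$ a *Hopf point* if $\Delta(i\omega_0)=0$ for some $\omega_0>0$. Put $T_0=2\pi/\omega_0$ and $\vartheta=\arctan\omega_0$.

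**Lemma 1.** *At a Hopf point satisfying (H1),*

$$\Delta(\zeta)=\frac{\zeta^2+\omega_0^2}{1+\zeta}Z(\zeta),\qquad Z(\zeta)=\int_{y>0}\frac{\beta\eta}{|1+\eta(1+i\omega_0)|^2}\,\frac{\rho\,dI}{1+\eta(1+\zeta)} .$$

*The zeros $\pm i\omega_0$ are simple, and there are no others. The angle $\Theta=-\arg Z(i\omega_0)$ lies in $(0,\vartheta)$, and $\arg\Delta'(i\omega_0)=\pi/2-\vartheta-\Theta$.*

*Proof.* Take the second divided difference of $(1+\zeta)\Delta(\zeta)$ at $\zeta$ and $\pm i\omega_0$. The affine part drops out, and what remains is $Z(\zeta)$. Since $\beta,\eta>0$, we have $\operatorname{Re}Z>0$. Finally, $\arg(1+\eta(1+i\omega_0))\in(0,\vartheta)$ for every $\eta>0$. ∎

We have $|1+\eta(1+\zeta)|\ge\max(1,\eta|1+\zeta|)$, and $\eta^{-3/4}\rho$ is integrable on $y>0$. Hence

$$\Delta(\zeta)=\tau/J+O(|1+\zeta|^{-3/4})\qquad\text{for }\operatorname{Re}\zeta\ge-\tfrac12 .\tag{4}$$

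By Rouché's theorem, for $\nu$ near $\nu_0$ this half-plane contains exactly two zeros. We denote them by $\lambda=\mu+i\omega$ and $\bar\lambda$, where $\lambda\to i\omega_0$ as $\nu\to\nu_0$.

### 2.3 The Neurons Near Threshold

Suppose that $\xi\approx A\cos\omega_0t$, and consider a neuron with $y=A\beta_*Y$. Its firing rate has infinite slope at threshold, so it fires just enough for adaptation to hold it there. When its input falls faster than its adaptation decays, it becomes silent. This suggests that $w\approx A\beta_*U$, where

$$U(Y,t)=\sup_{r\le t}e^{-(t-r)}(Y+\cos\omega_0r).\tag{5}$$

There are three cases (Appendix B).

- If $Y\le-1$, then $U=0$.
- If $Y\ge\sec\vartheta$, then $U=Y+\cos\omega_0t$.
- Otherwise each period has one *firing interval*, where $U=Y+\cos\omega_0t$, and one *silent interval*, where $U>Y+\cos\omega_0t$ and $U'=-U$.

The adaptation in excess of a memoryless response, and its first harmonic, are

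$$E(t)=\int_{\mathbb R}\big[U(Y,t)-(Y+\cos\omega_0t)_+\big]dY,\qquad E_1=\frac1{T_0}\int_0^{T_0}E(t)e^{-i\omega_0t}dt .$$

These depend on $\omega_0$ and on no other feature of the model.

**Lemma 2.** *For every $\omega_0>0$ we have $E_1=|E_1|e^{-i\phi}\ne0$ with $\phi=\phi(\omega_0)\in(\pi/2,\pi)$. The function $\phi$ is continuous and has a limit $\phi_\infty\in(\pi/2,\pi)$ at infinity.*

The proof is in Appendix B. We now make the approximation precise.

Fix a small continuous input $\xi$, given for all past times. Since $Q$ is nondecreasing in $x$, any two solutions of the first equation of (1) approach each other at least as fast as $e^{-t}$. That equation also has a bounded forward invariant interval. It therefore has a unique solution $w_I[\xi]$ that is bounded in the past. Define

$$N[\xi]=\int\big(w_I[\xi]-w_0-L_I[\xi]\big)\rho\,dI,\qquad \|f\|_t=\sup_{r\le t}e^{-(t-r)/4}|f(r)| .$$

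**Lemma 3.** *Assume (H1). If $\delta$ is small and $|\xi|,|\tilde\xi|\le\delta$, then*

$$\|w_I[\tilde\xi]-w_I[\xi]\|_t\le C\|\tilde\xi-\xi\|_t,\qquad \|N[\tilde\xi]-N[\xi]\|_t\le C\delta^{1/4}\|\tilde\xi-\xi\|_t .$$

Consider a sequence along which $\nu\to\nu_0$ and $A\downarrow0$. We call a sequence of continuous inputs *admissible* if $\xi=A\chi+O(A^2)$ uniformly on $\mathbb R$, where $\chi$ and $\chi'$ are uniformly bounded and converge locally uniformly to $\cos\omega_0t$ and its derivative.

**Lemma 4.** *Assume (H1), let $\xi$ be admissible, and let $w=w_I[\xi]$ and $q=w'+w$.*

1. *We have $|q-w_0|\le CA$ for all $I$ and $t$. For fixed $y>0$, $(q-w_0)/A$ converges locally uniformly to a sinusoid of frequency $\omega_0$. For some constant $Y_0$, neurons with $y\ge A\beta_*Y_0$ always fire and neurons with $y\le-A\beta_*Y_0$ never fire.*
2. *For $y=A\beta_*Y$ with $Y$ fixed, $w/(A\beta_*)\to U(Y,\cdot)$ locally uniformly.*
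3. *If $0<\epsilon=o(A)$, then the functions*
$$\frac{N[\xi+\epsilon\cos\omega t]-N[\xi]}{2A\epsilon}\qquad\text{and}\qquad\frac{N[A\cos\omega t]}{A^2}$$
*are uniformly bounded. They converge pointwise to the same limit, which is $\rho_*\beta_*^2E(t)$ plus a fixed linear combination of $1$, $\cos2\omega_0t$ and $\sin2\omega_0t$.*

Lemmas 3 and 4 are proved in Appendix C. Part 3 says that, at second order, only the neurons near threshold contribute to the first harmonic.

## 3 Results

### 3.1 Bifurcation Type and the Proportion of Bursting Neurons

Following [1], a neuron is bursting on a periodic orbit if its rate is zero at some times and positive at others. We write $p_{burst}$ for the $\rho$-measure of these neurons. At a Hopf point, define

$$\Gamma=\frac{2\rho_*\beta_*^2E_1}{\Delta'(i\omega_0)},\qquad c=\operatorname{Re}\Gamma=-|\Gamma|\sin(\phi-\vartheta-\Theta).\tag{6}$$

By Lemmas 1 and 2, $\phi-\vartheta-\Theta\in(-\pi/2,\pi)$. So $c<0$ exactly when $\vartheta+\Theta<\phi$.

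**Theorem.** *Let $\nu_0$ be a Hopf point of (1) at which (H1) and (H2) hold and $\vartheta+\Theta\ne\phi$. There is $r_0>0$ such that the following hold for all $\nu$ near $\nu_0$.*

**(a)** *Within distance $r_0$ of the equilibrium there is exactly one nonconstant periodic orbit if $\mu c<0$, and none otherwise.*

**(b)** *If $\vartheta+\Theta<\phi$, the bifurcation is supercritical. The equilibrium is asymptotically stable for $\mu\le0$. For $\mu>0$ it is unstable and the periodic orbit is orbitally asymptotically stable. Every solution starting within distance $r_0$ converges to the equilibrium or to the periodic orbit.*

**(c)** *If $\vartheta+\Theta>\phi$, the bifurcation is subcritical. For $\mu<0$ the equilibrium is asymptotically stable and the periodic orbit is unstable. For $\mu\ge0$ the equilibrium is unstable.*

**(d)** *As $\nu\to\nu_0$ with $\mu c<0$, the period tends to $T_0$. Over one period, after a time shift, $s=s_0+A\cos\omega_0t+o(A)$, and*

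$$A\sim-\frac{\mu}{c},\qquad p_{burst}\sim\frac{\big(1+\sqrt{1+\omega_0^2}\big)\,|\Delta'(i\omega_0)|}{2\beta_*|E_1|\sin(\phi-\vartheta-\Theta)}\;\mu .\tag{7}$$

If $\mu$ crosses zero transversally, both quantities in (7) grow linearly in $|\nu-\nu_0|$. The amplitude carries a factor $1/\rho_*$, but $p_{burst}$ does not. When few neurons are near threshold, the oscillation grows until it has recruited enough of them.

### 3.2 Proof of the Theorem

**Step 1. A Volterra equation.** Let $W=\int(w-w_0)\rho\,dI$. Then (1) gives $\tau\xi'+\xi=J(W'+W)$. For solutions bounded in the past this is equivalent to

$$JW=\tau\xi+(1-\tau)\,e^{-t}*\xi,$$

where all kernels are supported on $[0,\infty)$. So solutions of (1) that stay near the equilibrium in the past correspond to small continuous solutions of

$$\mathcal D\xi=N[\xi],\qquad \mathcal D\xi=\frac\tau J\xi+k*\xi,\tag{8}$$

where

$$k(t)=\frac{1-\tau}Je^{-t}-\int_{y>0}\frac\beta\eta e^{-(1+1/\eta)t}\rho\,dI .$$

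A continuous solution of (8) is $C^1$ because $W$ is. We have $\int|k|e^{t/2}dt\le C$, and the Laplace symbol of $\mathcal D$ is $\Delta$.

Put $\kappa=2/\Delta'(\lambda)$ and

$$k_\lambda(t)=-\int_t^\infty k(r)e^{-\lambda(r-t)}dr,\qquad z=\kappa\,k_\lambda*\xi .$$

Then $k_\lambda(0)=\tau/J$ and $k_\lambda'=\lambda k_\lambda+k$. Hence $k_\lambda$ has transform $\Delta(\zeta)/(\zeta-\lambda)$, and

$$z'=\lambda z+\kappa\,\mathcal D\xi .\tag{9}$$

Let $M$ be $1/\Delta$ minus its polar parts at $\lambda$ and $\bar\lambda$. By (4), $M-J/\tau$ is uniformly bounded in the Hardy space $H^2$ of $\operatorname{Re}\zeta>-1/2$. By the Paley–Wiener theorem it is the transform of a kernel $m$ with $e^{t/2}m\in L^2$, so $e^{t/4}m\in L^1$. The operator $\mathcal M$ with symbol $M$ is therefore bounded in each norm $\|\cdot\|_t$. Comparing symbols gives

$$\xi=\operatorname{Re}z+\mathcal M\mathcal D\xi .\tag{10}$$

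For continuous functions of finite norm, the conditions $\mathcal D\xi=f$ and $z(0)=z_0$ are thus equivalent to

$$\xi=\operatorname{Re}(z_0e^{\lambda t})+\mathcal Sf,\qquad \mathcal Sf=\operatorname{Re}\Big(\kappa\int_0^te^{\lambda(t-r)}f(r)\,dr\Big)+\mathcal Mf .\tag{11}$$

For the converse implication, use (10) and the identity $\mathcal Dz=k_\lambda*(z'-\lambda z)$. When $|\mu|\le1/8$, the operator $\mathcal S$ is uniformly bounded in $\|\cdot\|_t$ for $0\le t\le2T_0$.

**Step 2. Reduction to the plane.** Let $N_\delta[\xi]$ denote $N$ applied to $\xi$ truncated to $[-\delta,\delta]$. By Lemma 3, for small $\delta$, equation (11) with $f=N_\delta[\xi]$ is a contraction. This holds both on $(-\infty,0]$ and on $(-\infty,2T_0]$. Its solution $\xi_{z_0}$ is Lipschitz in $z_0$.

Put $h(z_0)=N_\delta[\xi_{z_0}](0)$. Uniqueness and time invariance give $\xi_{z_0}(t+\cdot)=\xi_{z(t)}$ on $(-\infty,0]$. So (9) becomes

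$$z'=\lambda z+\kappa h(z),\qquad h(0)=0,\qquad \operatorname{Lip}h\le C\delta^{1/4}.\tag{12}$$

Sufficiently small solutions of (12) on $(-\infty,t]$ correspond exactly to sufficiently small solutions of (1) there. Let $\Sigma(z)$ be the state $(w,s)$ produced at time $0$ by the truncation of $\xi_z$. By Lemma 3, $\Sigma$ is Lipschitz.

**Step 3. The return map.** Nonzero solutions of (12) rotate with angular speed $\omega+O(\delta^{1/4})$. Let $\Pi$ be the return map to the positive real axis, which is increasing.

Take $z(0)=A\le\delta$ and write $\|\cdot\|=\|\cdot\|_{2T_0}$. Lemma 4 gives $N[A\cos\omega t]=O(A^2)$. So (11) and Lemma 3 give

$$\|\xi_A-A\cos\omega t\|\le CA(A+|\mu|),\qquad \|N_\delta[\xi_A]-N[A\cos\omega t]\|\le C\delta^{1/4}A(A+|\mu|).\tag{13}$$

In particular, the return time $T$ tends to $T_0$ as $(A,\nu)\to(0,\nu_0)$. By (9),

$$z(T)e^{-\lambda T}=A+\kappa\int_0^Te^{-\lambda r}N_\delta[\xi_A](r)\,dr .\tag{14}$$

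By Lemma 4, the contribution of $N[A\cos\omega t]$ to the last term is $A^2(T_0\Gamma+o(1))$. Therefore

$$\Big|\log\frac{\Pi(A)}A-T_0(\mu+cA)\Big|\le\big(C\delta^{1/4}+o(1)\big)(A+|\mu|).\tag{15}$$

Fix $\delta$, and then $A_0$, so that the right side is at most $T_0(|c|A+|\mu|)/5$ for $A\le A_0$ and $\nu$ near $\nu_0$. On $(0,A_0]$ there are two cases.

- If $\mu c\ge0$, then $\Pi(A)-A$ has the sign of $c$.
- If $\mu c<0$, it has the sign of $\mu$ for $|c|A\le|\mu|/2$, and the sign of $c$ for $|c|A\ge2|\mu|$.

In the second case fixed points exist, and each gives a periodic solution of (1) with $|\xi|\le C|\mu|$. For these solutions we may use $\delta=C|\mu|$ in (13) and (15). Hence every fixed point satisfies $A\sim-\mu/c$.

By (13) and periodicity, $N[\xi]=O(A^2)$ on all of $\mathbb R$. Equations (9) and (10) then show that these periodic solutions are admissible, with $\chi=\operatorname{Re}z/A$.

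**Step 4. Uniqueness.** Suppose that along a sequence $\nu\to\nu_0$ there are two fixed points, $A$ and $A+\epsilon$, with solutions $(\xi,z)$ and $(\tilde\xi,\tilde z)$. Then $0<\epsilon=o(A)$. By (11),

$$\|\tilde\xi-\xi-\epsilon\cos\omega t\|\le CA\epsilon+C\|N[\tilde\xi]-N[\xi]\| .$$

The inputs $\xi$, $\tilde\xi$ and $\xi+\epsilon\cos\omega t$ are uniformly $O(A)$. Lemma 3 with $\delta=CA$, together with the bound in part 3 of Lemma 4, gives

$$N[\tilde\xi]-N[\xi]=N[\xi+\epsilon\cos\omega t]-N[\xi]+o(A\epsilon).$$

Let $T$ be the period of $z$. Apply (14) to both solutions at this time and use Lemma 4:

$$e^{-\lambda T}=1+AT_0\Gamma+o(A),\qquad (\tilde z(T)-A)e^{-\lambda T}=\epsilon\big(1+2AT_0\Gamma+o(A)\big).$$

It follows that $\arg\tilde z(T)=O(\epsilon)$ and

$$|\tilde z(T)|=A+\epsilon+\epsilon AT_0c+o(\epsilon A).$$

On the other hand, $\tilde z$ meets the positive real axis within time $O(\epsilon)$ of $T$, and it does so at $A+\epsilon$. Its radial speed is $O(A^2)$, so $|\tilde z(T)|=A+\epsilon+O(\epsilon A^2)$. This contradicts $c\ne0$ and proves (a). The signs in Step 3 now give (b) and (c) for the planar system (12).

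**Step 5. Stability in the full system.** Small orbits of (12) that leave the equilibrium or the cycle are solutions of (1). This proves the instability statements.

For stability, let $\xi^\circ$ be the input of the equilibrium or of the periodic solution. Consider any solution of (1) on $t\ge0$ that starts at a small distance $d_0$ from the corresponding state. Extend its input to $t<0$ by $\xi=\xi^\circ+\xi(0)-\xi^\circ(0)$, and put

$$f=\mathcal D\xi-N[\xi]=\frac{\tau\xi+(1-\tau)e^{-t}*\xi}{J}-\int(w_I[\xi]-w_0)\rho\,dI .$$

For $t\le0$, Lemma 3 gives $f=O(d_0)$. For $t\ge0$, the first term on the right and the actual $W$ both solve $X'+X=(\tau\xi'+\xi)/J$. Also $|w-w_I[\xi]|\le Cd_0e^{-t}$. So $|f|\le Cd_0e^{-t}$ as long as $|\xi|\le\delta$.

Apply (11) at time $t$, with forcing $N[\xi]+f$. The contraction estimate gives $\|\xi(t+\cdot)-\xi_{z(t)}\|_0\le C\|f\|_t$. Hence

$$z'=\lambda z+\kappa h(z)+O(d_0e^{-t/4}),\qquad (w,s)(t)=\Sigma(z(t))+O(d_0e^{-t/4}),$$

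and $z(0)$ is within $Cd_0$ of its reference value.

For a Lipschitz ordinary differential equation, a small forcing that tends to zero preserves both closeness and convergence to an asymptotically stable equilibrium or cycle. This proves the stability statements, and it also maintains $|\xi|\le\delta$.

Finally, let $c<0$. When $|z|$ is comparable to $A_0$, each turn decreases it by an amount bounded below independently of $\nu$. So if $d_0\le r_0$, with $r_0$ small and independent of $\nu$, then $z$ stays in the region covered by Step 3. Either $z\to0$, or $z$ returns at arbitrarily late times to a compact subset of the basin of the cycle. In the second case it converges to the cycle. This completes (b) and (c).

**Step 6. Counting the bursting neurons.** On the periodic orbit,

$$\tau\xi'=-\xi+J\int(q-w_0)\rho\,dI .$$

By part 1 of Lemma 4 and dominated convergence, $\xi'/A$ converges locally uniformly. Its limit must be $-\omega_0\sin\omega_0t$. Now fix $Y$ and let $y=A\beta_*Y$.

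- If $Y<-1$, then $I<I^*(s)$ at all times for small $A$, and the neuron is quiescent.
- If $-1<Y<\sec\vartheta$, part 2 of Lemma 4 shows that the neuron is silent at some times and that $w\not\equiv0$. It is bursting.
- If $Y>\sec\vartheta$, put $H=I-w-I^*(s)$. At any zero of $H$ we have $q=0$, so
$$H'=A\beta_*\big(Y+\cos\omega_0t-\omega_0\sin\omega_0t+o(1)\big)>0 .$$
A periodic function with this property has no zeros. Since $w\not\equiv0$, the neuron always fires.

No neuron with $|Y|\ge Y_0$ bursts. Dominated convergence gives $p_{burst}\sim\rho_*\beta_*(1+\sec\vartheta)A$. With (6) and Step 3, this proves (d). ∎

### 3.3 Slow Rhythms and Narrow Distributions

**Corollary 1.** *Under (H1) and (H2), every Hopf point whose period, in the original time, is at least $2\pi\tau_w$ is supercritical.*

*Proof.* Here $\omega_0\le1$, so $\vartheta+\Theta<2\vartheta\le\pi/2<\phi$. ∎

For narrow distributions the criterion involves only the frequency and the two time constants.

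**Corollary 2.** *Suppose that the homogeneous system with current $\bar I$ has a firing equilibrium satisfying (H1), with eigenvalues $\pm i\omega_0$ at $\tau=\tau_0$. Take $\tau$ as the bifurcation parameter, with $J$ and $Q$ fixed. Let $\rho$ be Gaussian with mean $\bar I$ and sufficiently small variance. Then (1) has a nearby Hopf point. It is supercritical if*

$$2\arctan\omega_0-\arctan(\tau_0\omega_0)<\phi(\omega_0),\tag{16}$$

*and subcritical if the reverse strict inequality holds. In both cases the coefficient of $\mu$ in the law for $p_{burst}$ has a finite nonzero limit as the variance tends to zero. Both cases occur.*

*Proof.* The homogeneous characteristic equation is

$$(1+\tau\zeta)\big(1+\eta(1+\zeta)\big)=J\beta(1+\zeta).\tag{17}$$

Zero is not a root, so $s_0$ is a simple root of the scalar equilibrium equation. That equation converges locally uniformly as the variance tends to zero. The Gaussian system therefore has a nearby equilibrium, which does not depend on $\tau$.

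Its function $\Delta$ converges locally uniformly to the homogeneous one, because the integrand is bounded and is continuous at $\bar I$. The roots of (17) have sum

$$\frac{J\beta-\eta-\tau(1+\eta)}{\tau\eta},$$

which changes sign at $\tau_0$. Rouché's theorem and the intermediate value theorem give a nearby Hopf point.

By Lemma 1 and (17),

$$\Theta\to\arg\big(1+\eta(1+i\omega_0)\big)=\arctan\omega_0-\arctan(\tau_0\omega_0).$$

This gives (16). Every factor in the second formula of (7) converges to a finite nonzero limit.

It remains to show that both cases occur. Given any $\omega_0>0$ and $\tau_0\in(0,1)$, equation (17) has roots $\pm i\omega_0$ when

$$\eta=\frac{1-\tau_0}{\tau_0(1+\omega_0^2)},\qquad \frac{J\beta}\eta=1+\frac{\tau_0(1+\eta)}\eta .$$

At a homogeneous equilibrium, $Q_x=1/\eta$ and $J\beta/\eta=s_0R_s/R$. Fix $g$, $s_0>0$ and the voltage parameters so that (H1) holds. The ratio $R_s/R=-\Psi_s/(q\Psi_q)$ tends to $+\infty$ at threshold and to $0$ as $x\to\infty$. Choose $x$ to give the required value of $s_0R_s/R$. Then choose $\tau_ww_{jump}$ so that $Q_x=1/\eta$, and set $J=s_0/Q$ and $\bar I=x+Q$.

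So every such pair $(\omega_0,\tau_0)$ occurs. Inequality (16) holds for $\omega_0\le1$. It is reversed when $\omega_0$ is large and $\tau_0\omega_0$ is small, because $\phi_\infty<\pi$. ∎

Since $\phi_\infty>\pi/2$, inequality (16) also holds at all sufficiently high frequencies when $\tau_0$ is fixed. These correspond to small $\eta$, as occurs near the low rate end of the homogeneous Hopf curve.

A rough quadrature of (18) below gives $\phi_\infty\approx2.76$. For rhythms much faster than adaptation, this places the change of type at an angular frequency of about $0.4/\tau_s$. None of our results depends on this numerical value.

## 4 Discussion

Under the hypotheses of the theorem, the amplitude near a Hopf point of MFIII follows $A'\approx\mu A+cA^2$, in the sense of (15). The coefficient $c$ comes entirely from the vanishing fraction of neurons that burst. Their excess adaptation lags the input by the angle $\phi$. The rest of the network enters only through its linear response, which determines whether this lag damps or amplifies the oscillation.

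This gives a mechanism for the change of criticality reported in [1], but one that is absent from MFII. In [1] the homogeneous bifurcation was found numerically to be subcritical along the whole Hopf curve. Wherever that is so and (H1) and (16) hold, an arbitrarily narrow Gaussian reverses the type in MFIII.

The theorem is local and does not estimate its range of validity. When $\rho_*$ is very small, we expect the cubic terms to take over at very small amplitudes. We have not treated the degenerate case $c=0$, subthreshold adaptation, or several sources of heterogeneity.

The results also concern MFIII rather than the finite spiking network. Neurons near threshold fire slowly, and the quasi-steady state approximation behind MFIII is least accurate for them. How far the linear law survives noise, finite size and finite time scale separation remains open.

## Appendix A: The Inverse Firing Rate

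Put $\sigma=\sqrt{x-I^*(s)}$. By (H1), for $s$ near $s_0$,

$$R=\frac{\sigma}{\pi-\arctan\dfrac{\sigma}{v_{peak}-v^*}-\arctan\dfrac{\sigma}{v^*-v_{reset}}}.$$

This is analytic in $(\sigma,s)$ near $\sigma=0$, where $\partial_\sigma R=1/\pi$. So $\sigma$ is analytic in $(q,s)$ near $q=0$, and $\Psi=I^*(s)+\sigma^2$ satisfies (2) there.

Above threshold, $R_x=R^2\int G^{-2}dv>0$. For large $x$, the difference $R-x/(v_{peak}-v_{reset})$ is analytic in $(1/x,s)$. These facts give (2) and the derivative bounds for all $q\ge0$.

Finally,

$$\beta=\frac{R_s}{R_x}=g\,\frac{\int(e_r-v)G^{-2}dv}{\int G^{-2}dv}.$$

By (H1), each $v\in(e_r,v_{peak})$ has its reflection $2e_r-v$ in $(v_{reset},e_r)$, and $G$ is smaller at the reflected point. Hence $\beta>0$.

## Appendix B: The Phase Lag

Put $\psi=\omega_0t+\vartheta$ and $\iota=Y\cos\vartheta$. The function $e^tU$ is the running supremum of $e^t(Y+\cos\omega_0t)$, whose derivative is $e^t\sec\vartheta\,(\iota+\cos\psi)$. This settles the cases $Y\le-1$ and $Y\ge\sec\vartheta$.

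For $-\cos\vartheta<\iota<1$ there is one positive local maximum per period, and successive maxima strictly increase. So there is one silent interval per period. It begins at $\psi_0=\arccos(-\iota)-2\pi$ and ends at the first $\psi>\psi_0$ with

$$\int_{\psi_0}^{\psi}e^{u/\omega_0}(\iota+\cos u)\,du=0 .$$

At this endpoint $j:=\iota+\cos\psi>0$. By implicit differentiation, $\psi$ increases from $-\pi$ to $\vartheta$ as $\iota$ decreases from $1$ to $-\cos\vartheta$. Regarding $\iota$ and $j$ as functions of $\psi$, we obtain

$$j'=-\sin\psi-\frac j\Lambda,\qquad \Lambda=\int_{\psi_0}^{\psi}e^{(u-\psi)/\omega_0}du .$$

The length $\psi-\psi_0$ increases with $\psi$, so $\Lambda'>0$. Also $j$ vanishes at both ends of $(-\pi,\vartheta)$, and $j/\Lambda$ is bounded because $j=\cos\psi-\cos\psi_0\le\psi-\psi_0$. Extend $j$ by zero to $[\vartheta,\pi]$.

On firing intervals $U'+U=\sec\vartheta\,(\iota+\cos\psi)$, and elsewhere $U'+U=0$. At phase $\psi$, the neurons that are silent although $\iota+\cos\psi>0$ are those with $0<\iota+\cos\psi<j(\psi)$. So for large $Y_0$,

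$$\int_{-Y_0}^{Y_0}(U'+U)\,dY=\sec\vartheta\int_{-Y_0}^{Y_0}(\iota+\cos\psi)_+\,dY-\tfrac12\sec^2\vartheta\;j^2 .$$

The same identity holds with $(Y+\cos\omega_0t)_+$ in place of $U$, if the last term is replaced by $-\tfrac12\omega_0^2\sin^2\omega_0t$. Subtracting gives

$$E'+E=\tfrac12\omega_0^2\sin^2\omega_0t-\tfrac12\sec^2\vartheta\;j^2 .$$

Taking first harmonics and using $1+i\omega_0=e^{i\vartheta}\sec\vartheta$, we find

$$E_1=-\frac{\sec\vartheta}{4\pi}\int_{-\pi}^{\vartheta}j^2e^{-i\psi}d\psi .\tag{18}$$

Now substitute $\sin\psi=-j'-j/\Lambda$ and integrate by parts. The boundary terms vanish, leaving

$$\int j^2\sin\psi=-\int\frac{j^3}\Lambda<0,\qquad \int j^2\cos\psi=-2\int jj'\sin\psi=2\int jj'^2+\frac23\int\frac{j^3\Lambda'}{\Lambda^2}>0 .$$

So both the real and imaginary parts of $E_1$ are negative, and $\phi\in(\pi/2,\pi)$.

The equation defining $j$ depends continuously on $1/\omega_0\in[0,\infty)$, and both strict inequalities hold at $1/\omega_0=0$ by the same argument. Bounded convergence gives the continuity of $\phi$ and the claim about $\phi_\infty$. This proves Lemma 2. ∎

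## Appendix C: Estimates for the Nonlinear Response

**A comparison principle.** Let $u$ be bounded and locally Lipschitz, with $u'+u=a(t)(f-u)$ almost everywhere and $a\ge0$. Then $\|u\|_t\le\|f\|_t$.

To see this, put $\bar u(r)=\|f\|_te^{(t-r)/4}$ for $r\le t$. The functions $e^r(\pm u-\bar u)_+$ are nonincreasing and tend to zero at $-\infty$, so they vanish.

In particular, $\|L_I[\xi]\|_t\le C\|\xi\|_t$. Since $Q$ is nondecreasing in $x$, we also have, for bounded and locally Lipschitz $\hat w$,

$$\hat w'+\hat w=Q(I-\hat w+f,s_0+\xi)\ \text{ a.e.}\quad\Longrightarrow\quad\|\hat w-w_I[\xi]\|_t\le\|f\|_t .\tag{19}$$

**Two inputs.** Let $(w,q)$ and $(\tilde w,\tilde q)$ be the responses to $\xi$ and $\tilde\xi$. Put $d=\tilde\xi-\xi$, $u=\tilde w-w$, $s=s_0+\xi$, and

$$\bar\beta=-\int_0^1\Psi_s(\tilde q,s+rd)\,dr,\qquad \bar\eta=\int_0^1\Psi_q(q+r(\tilde q-q),s)\,dr .$$

Then $\tilde q=Q(I-\tilde w+\bar\beta d,s)$, whether or not $\tilde q=0$. Hence

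$$u'+u=a(\bar\beta d-u),\qquad a\ge0,\tag{20}$$

with $a=1/\bar\eta$ when $q,\tilde q>0$. If both rates are positive at all times, subtracting (3) for $\ell=L_I[d]$ gives

$$\bar\eta\big((u-\ell)'+(u-\ell)\big)=f-(u-\ell),\qquad f=(\bar\beta-\beta)d-(\bar\eta-\eta)(\ell'+\ell).\tag{21}$$

**Proof of Lemma 3.** The first estimate follows from (20). For the second, neurons with $y\le-\delta^{1/4}$ never fire and contribute nothing. Those with $|y|\le\delta^{1/4}$ contribute at most $C\delta^{1/4}\|d\|_t$.

Let $y\ge\delta^{1/4}$. Then $I-w_0-I^*(s_0)\ge\delta^{1/2}/C$, while $w$ and $\tilde w$ are within $C\delta$ of $w_0$. So both rates stay positive. By (2) they are within $C\delta^{3/4}$ of $w_0$. Thus $\bar\beta-\beta$ and $\bar\eta-\eta$ are $O(\delta^{3/4})$.

By (3), $\|\ell'+\ell\|_t\le C\delta^{-1/4}\|d\|_t$. Equation (21) now gives $\|u-\ell\|_t\le C\delta^{1/2}\|d\|_t$, and integration against $\rho$ finishes the proof. ∎

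**Proof of Lemma 4, parts 1 and 2.** Let $Y_0>\sec\vartheta$ be large. If $y\le-A\beta_*Y_0$, then $I<I^*(s)$ at all times, so $w=0$.

For $y\ge A\beta_*Y_0$, take $\hat w=w_0+AL_I[\chi]$. Then

$$\hat q:=\hat w'+\hat w=w_0+AL_I[\chi+\chi']=w_0+O(A).$$

Taylor's theorem and (3) give $\Psi(\hat q,s)=I-\hat w+O(A^2)$. By (19), $w=\hat w+O(A^2)$, so $I-w=\Psi(\hat q,s)+O(A^2)$. These constants do not depend on $Y_0$. For large $Y_0$ and small $A$, (2) therefore gives

$$q>0,\qquad |q-\hat q|\le\frac{CA^2}{\min(y,1)} .$$

This proves part 1 for these neurons.

For $|y|\le A\beta_*Y_0$, take

$$\hat w(t)=\sup_{r\le t}e^{-(t-r)}\big(y+A\beta_*\chi(r)\big).$$

This function is Lipschitz, and $0\le\hat q\le CA$ almost everywhere. Also $\hat w\ge y+A\beta_*\chi$, with equality wherever $\hat q>0$. We have

$$I-I^*(s)=y+A\beta_*\chi+O(A^2),\qquad \Psi(\hat q,s)=I^*(s)+O(A^2).$$

So (19) applies with $f=O(A^2)$, and $w=\hat w+O(A^2)$. This proves part 2. It also gives $I-w-I^*(s)\le CA^2$, so $q\le CA$, which completes part 1.

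**Proof of part 3.** Put $d=\epsilon\cos\omega t$. The input $\tilde\xi=\xi+d$ is also admissible. We must find the limit of $(A\epsilon)^{-1}\int(u-\ell)\rho\,dI$.

*Neurons with $y\ge A\beta_*Y_0$.* By part 1, $\bar\beta-\beta$ and $\bar\eta-\eta$ are $O(A)$. Also $\ell'+\ell=L_I[d'+d]=O(\epsilon)$. So (21) gives $u-\ell=O(A\epsilon)$ uniformly.

For fixed $y>0$, the ratio $f/(A\epsilon)$ converges boundedly and locally uniformly to a sum of products of two sinusoids of frequency $\omega_0$. The coefficient $\bar\eta$ converges uniformly to a positive constant. So $(u-\ell)/(A\epsilon)$ converges to a combination of $1$, $\cos2\omega_0t$ and $\sin2\omega_0t$. By dominated convergence, so does its integral.

*Neurons with $y=A\beta_*Y$ and $|Y|\le Y_0$.* Put $V=u/(\beta_*\epsilon)$. It is bounded, and (20) becomes

$$V'+V=a\big((1+O(A))\cos\omega t-V\big).$$

On a compact interval where $U>Y+\cos\omega_0t$, part 2 shows that both rates eventually vanish, so $V'=-V$. For $Y<-1$ this holds on every compact interval, and boundedness gives $V\to0$.

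Now take a compact interval $K$ of positive length on which $U=Y+\cos\omega_0t$. By part 2,

$$\frac1{A\beta_*}\int_Kq\,dt\to\int_K(U'+U)\,dt>0 .$$

Since $q\le CA$, there is $c_1>0$ such that $q\ge c_1A$ on a subset of $K$ of measure at least $c_1$. On this subset $a\to\infty$ uniformly. Indeed, $a=1/\bar\eta\ge1/(CA)$ if $\tilde q>0$, and $a\ge c_1A/(C\epsilon)$ if $\tilde q=0$.

Put $P=V-\cos\omega t$ and fix $\epsilon_1>0$. For small $A$,

$$|P|'\le C-a\epsilon_1/2\qquad\text{wherever }|P|\ge\epsilon_1 .$$

As $P$ is bounded, eventually $|P|<\epsilon_1$ at some time in $K$. After that time, $|P|$ exceeds $\epsilon_1$ by at most $C$ times the elapsed time. Since $K$ and $\epsilon_1$ are arbitrary, $V\to\cos\omega_0t$ on firing intervals. The same bound controls $V$ just after a silent interval begins, and from then on $V'=-V$.

Consequently, for $Y>-1$,

$$V(t)\to e^{-(t-r)}\cos\omega_0r=U-Y\partial_YU,$$

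where $r$ is the maximizer in (5). The last expression is also the limit for $Y<-1$. For each $t$, only finitely many values of $Y$ are exceptional, by Appendix B.

We also have $\ell/(\beta_*\epsilon)\to\mathbf 1_{Y>0}\cos\omega_0t$. Write $U=(Y+\cos\omega_0t)_++U_1$, where $U_1$ is Lipschitz and compactly supported in $Y$. Integration by parts gives

$$\int_{-Y_0}^{Y_0}\big(U-Y\partial_YU-\mathbf 1_{Y>0}\cos\omega_0t\big)dY=2E(t)+\cos^2\omega_0t .$$

Here $\rho\,dI=(\rho_*+o(1))A\beta_*\,dY$. So these neurons contribute $\rho_*\beta_*^2(2E+\cos^2\omega_0t)$, with bounded convergence. This proves the first limit in part 3. Call that limit $n(t)$, and note that it does not depend on the admissible sequence.

Finally, for fixed $t$ and $\nu$, the function $A\mapsto N[A\cos(\omega\,\cdot)](t)$ is Lipschitz and vanishes at $A=0$. Apply the first limit with $\xi=A\cos\omega t$ and $\epsilon$ arbitrarily small. Wherever the derivative in $A$ exists, it is $O(A)$ uniformly in $t$, and it equals $2A(n(t)+o(1))$ as $(A,\nu)\to(0,\nu_0)$. Integrating in $A$ gives the second limit. ∎
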